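# ON THE ADMISSIBLE PARAMETER SEQUENCES FOR FROZEN AND UNFROZEN GAUSS-NEWTON METHODS WITH THE DISCREPANCY PRINCIPLE UNDER RANGE INVARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the regularization parameters $\alpha_k$ of a regularized Gauss-Newton method must decrease if the iteration is to be stopped by the discrepancy principle. Among the sequences that are fixed a priori and have bounded consecutive ratios, we characterize those which give convergence, or order optimal rates, for all problems with a range invariant derivative and a sufficiently small initial error or source element orthogonal to the null space. We treat a class of frozen methods and the classical iteratively regularized Gauss-Newton method. In this worst case sense, $\alpha_k=(k+1)^{-p}$ gives convergence exactly for $p\le2$ when the derivative is frozen and exactly for $p\le4$ when it is updated, and geometric sequences fail for both. A staircase sequence succeeds for both in $O(\ln^2\delta)$ steps at noise level $\delta$, and no such a priori sequence that gives convergence has a smaller order of step count.

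## 1. Introduction

We consider an ill-posed equation

$$F(x)=y, \tag{1.1}$$

where $F:D(F)\subset X\to Y$ is a Fréchet differentiable operator between real Hilbert spaces. A solution $x^\dagger$ is to be approximated from data $y^\delta$ with

$$\|y^\delta-y\|\le\delta. \tag{1.2}$$

Starting from an initial guess $x_0^\delta=x_0$, the regularized Gauss-Newton methods compute

$$x_{k+1}^\delta=\Phi_{\alpha_k}(x_k^\delta),\qquad \Phi_\alpha(x):=x_0-g_\alpha(A_x^*A_x)A_x^*\big(F(x)-y^\delta-A_x(x-x_0)\big). \tag{1.3}$$

In the *frozen method*, $A_x:=F'(x_0)$ and $\{g_\alpha\}$ is a family of continuous filter functions. By the *unfrozen method* we mean Bakushinskii's method [1], in which $A_x:=F'(x)$ and $g_\alpha(\lambda)=(\alpha+\lambda)^{-1}$. The sequence $\{\alpha_k\}$ is fixed in advance, and we always assume that, for some $r>1$,

$$\alpha_k>0,\qquad 1\le\frac{\alpha_k}{\alpha_{k+1}}\le r,\qquad \lim_{k\to\infty}\alpha_k=0. \tag{1.4}$$

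The discrepancy principle, with a given $\tau>1$, stops at the first index $k_\delta$ for which

$$\|F(x_{k_\delta}^\delta)-y^\delta\|\le\tau\delta. \tag{1.5}$$

Jin [5] analyzed the frozen method under the range invariance condition

$$F'(x)=F'(z)R(x,z),\qquad \|I-R(x,z)\|\le K_0\|x-z\| \tag{1.6}$$

with $z=x_0$; see [11, 9] for this condition and its applications. He used a weighted residual in place of (1.5), remarking that the analysis of (1.5) calls for a much more restrictive condition on $F$. In this paper we leave the condition on $F$ as it is and ask: *for which sequences $\{\alpha_k\}$ does (1.5) work?*

The answer is not determined by the rate of decay. The sequence must almost come to rest at least once on every scale.

**Definition 1.1.** Let $0\le\gamma\le1/2$ and $M>1$. An index $k$ is *$(\gamma,M)$-resting* if

$$\alpha_{k-j}-\alpha_k\le M^j\alpha_k^{1+\gamma}\qquad\text{for all }0\le j\le k. \tag{1.7}$$

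The sequence has *property $(P_\gamma)$* if there is $M>1$ such that, for every $0<a\le\alpha_0$, some $(\gamma,M)$-resting index $k$ satisfies $a/M\le\alpha_k\le a$.

We next list the conditions on the filters. We write $r_\alpha(\lambda):=1-\lambda g_\alpha(\lambda)$, with the conventions $\alpha_{-1}:=\infty$, $g_\infty:=0$ and $r_\infty:=1$.

**Assumption 1.1.** There are $m\ge1$ and $c_1\ge1$ such that, for all $\lambda\in[0,1/2]$ and all $\alpha<\beta$ in $\{\alpha_k:k\ge-1\}$,

$$0\le r_\alpha(\lambda)\le c_1(1+\lambda/\alpha)^{-m}, \tag{1.8}$$

$$c_1^{-1}e^{-c_1\lambda/\alpha}\le\frac{g_\alpha(\lambda)-g_\beta(\lambda)}{1/\alpha-1/\beta}\le c_1(1+\lambda/\beta)^{-m-1}. \tag{1.9}$$

**Assumption 1.2.** Either $m\le3/2$, or there is $c_2\ge1$ such that

$$r_{\alpha_{k-1}}(\lambda)\le c_2r_{\alpha_k}(\lambda)\qquad\text{for all }k\ge0,\ \lambda\in[0,1/2]. \tag{1.10}$$

Assumption 1.1 covers iterated Tikhonov regularization, Landweber iteration and asymptotic regularization; see Example 2.1. Since $m$ may always be lowered, Assumption 1.2 matters only for rates better than $O(\delta^{2/3})$. For the unfrozen method we take $m=1$ and $c_1=2$. Then (1.8) and (1.9) hold for all $\lambda\ge0$, and (1.10) holds as well.

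We set $e_0:=x_0-x^\dagger$ and $T:=A_{x^\dagger}$. Thus $T=F'(x_0)$ for the frozen method and $T=F'(x^\dagger)$ for the unfrozen one.

**Assumption 1.3.** We have $\|T\|^2\le1/2$ and $x_0\in B_\rho(x^\dagger)\subset D(F)$ for some $0<\rho\le\infty$. Condition (1.6) holds for all $x\in B_\rho(x^\dagger)$, with $z=x_0$ for the frozen method and with all $z\in B_\rho(x^\dagger)$ for the unfrozen method.

We put $K:=K_0+1/\rho$ and measure smoothness by the source condition

$$e_0=(T^*T)^\nu\omega, \tag{1.11}$$

which for $\nu=0$ just means $\omega=e_0$. The exponent $\gamma$ relevant to each method is

$$\gamma=\frac12\quad\text{(frozen, }\nu\ge0),\qquad\qquad \gamma=\frac{1-2\nu}{4}\quad\text{(unfrozen, }0\le\nu\le\tfrac12). \tag{1.12}$$

**Theorem 1.1.** *Let $\tau>1$, let Assumptions 1.1–1.3 and (1.11) hold, and let $\{\alpha_k\}$ have property $(P_\gamma)$ with constant $M$, where $\nu$ and $\gamma$ are as in (1.12). There are $\eta,C>0$, depending only on $\tau,r,\alpha_0,M,m,c_1,c_2$, with the following property. If $K\|\omega\|\le\eta$, then for all sufficiently small $\delta$ and all data satisfying (1.2), the method (1.3), (1.5) is well defined and*

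$$\|x_{k_\delta}^\delta-x^\dagger\|\le C\inf_{\alpha>0}\left\{\big\|(I+T^*T/\alpha)^{1/2-m}e_0\big\|+\frac{\delta}{\sqrt\alpha}\right\}. \tag{1.13}$$

With $\nu=0$ the theorem gives (1.13) without any smoothness assumption. The next result shows that its condition on the sequence cannot be weakened.

**Theorem 1.2.** *Let Assumption 1.1 hold, let $\nu$ and $\gamma$ be as in (1.12), and suppose that $\{\alpha_k\}$ does not have property $(P_\gamma)$. Then for every $\eta>0$ there are a continuous polynomial $F:\ell^2\to\ell^2$ of degree two, points $x_0,x^\dagger$, and data $y^{\delta_n}$ with noise levels $\delta_n\to0$ such that:*

(i) *Assumption 1.3 holds with $\rho=\infty$, $T$ is compact and injective, and (1.11) holds with $K\|\omega\|\le\eta$;*

(ii) *for all $n\ge1$ and $l\ge k\ge0$,*

$$\|F(x_k^{\delta_n})-y^{\delta_n}\|\le n\delta_n\quad\Longrightarrow\quad\|x_l^{\delta_n}-x^\dagger\|\ge n\,\delta_n^{2\nu/(1+2\nu)}. \tag{1.14}$$

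For $\nu=0$ this says that, whatever $\tau$ is, the discrepancy principle either fails to stop or returns arbitrarily large errors.

For a given method and $\tau>1$, we call $\{\alpha_k\}$ *$\nu$-admissible* if there is $\eta>0$ such that the following holds for every problem satisfying Assumption 1.3 and (1.11) with $\omega\in\mathcal N(T)^\perp$ and $K\|\omega\|\le\eta$. The index $k_\delta$ exists for all small $\delta$, and, uniformly in the data, the error $\|x_{k_\delta}^\delta-x^\dagger\|$ is $o(1)$ if $\nu=0$ and $O(\delta^{2\nu/(1+2\nu)})$ if $\nu>0$.

**Corollary 1.1.** *Let $\tau>1$ and let Assumptions 1.1 and 1.2 hold.*

(i) *For the frozen method and $0\le\nu\le m-1/2$, the sequence is $\nu$-admissible if and only if it has property $(P_{1/2})$.*

(ii) *For the unfrozen method and $0\le\nu\le1/2$, the sequence is $\nu$-admissible if and only if it has property $(P_{(1-2\nu)/4})$.*

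Thus smoothness of the solution relaxes the requirement on the unfrozen method, but not on the frozen one.

**Corollary 1.2.** *In the setting of Corollary 1.1 the following hold.*

(i) *The sequence $\alpha_k=\alpha_0(k+1)^{-p}$, $p>0$, is $\nu$-admissible for the frozen method if and only if $p\le2$, and for the unfrozen method if and only if $p(1-2\nu)\le4$.*

(ii) *The sequence $\alpha_k=\alpha_0r^{-k}$ is $\nu$-admissible only for the unfrozen method with $\nu=1/2$.*

(iii) *The staircase sequence, which takes the value $\alpha_02^{-i}$ exactly $i+1$ times for $i=0,1,\dots$, is $\nu$-admissible in all cases and gives $k_\delta=O(\ln^2\delta)$.*

(iv) *Except for the unfrozen method with $\nu=1/2$, there is a linear problem satisfying (1.11) on which every $\nu$-admissible sequence gives $k_\delta\ge c\ln^2\delta$ for some $c>0$ and all small $\delta$.*

The negative statements concern the worst case under (1.6); an individual operator may behave better. They also concern only sequences chosen independently of the data.

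Theorem 1.1 is proved in Section 2. The residual differs from its linearization by a term that is linear in the last step for the frozen method and quadratic in it for the unfrozen one. A resting index makes this term small compared with $\delta$, which explains the two exponents in (1.12). Section 3 contains the proofs of Theorem 1.2 and Corollary 1.1, and Section 4 that of Corollary 1.2. In Section 5 we give a simple problem on which the frozen method with $\alpha_k=2^{-k}$ never stops.

The discrepancy principle for the unfrozen method was studied in [2], and a variant of it for the frozen method in [8, 10], under conditions in which the factor $R$ stands to the left of the derivative. Under conditions of type (1.6), frozen methods have been stopped by a weighted residual [5], by the balancing principle [3], or a priori [9].

The closest work on (1.5) is that of Jin and Tautenhahn [7]; see also its sequel [6]. They update the derivative, allow general filters, and prove order optimality for $\nu\ge1/2$ under a Lipschitz condition on $F'$. The endpoint $\nu=1/2$ of Corollary 1.1(ii) is therefore theirs. For $\nu<1/2$ they assume both (1.6) and

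$$\|[F'(x)-F'(z)]w\|\le K_1\|x-z\|\|F'(z)w\|+K_2\|F'(z)(x-z)\|\|w\|,$$

and they ask whether one of the two suffices. Corollary 1.1(ii) determines, for Bakushinskii's method, exactly when (1.6) alone does. Since our counterexamples have Lipschitz derivatives, they also show that the bound $\nu\ge1/2$ in [7, Theorem 1] cannot be lowered.

We borrow from [5] the contraction property of the frozen map $\Phi_\alpha$ and the use of (1.10) to compare consecutive errors. Following a regularized path by means of slowly varying parameters is a familiar idea for monotone equations; see [4]. To our knowledge, no necessary and sufficient condition on $\{\alpha_k\}$ has been given for the methods (1.3), (1.5).

## 2. Proof of the convergence result

We treat both methods together under the hypotheses of Theorem 1.1. We may assume $e_0\ne0$, since otherwise $k_\delta=0$. The notation $U\lesssim V$ means $U\le CV$ with $C$ depending only on $\tau,r,\alpha_0,M,m,c_1,c_2$, and $\eta$ will be taken small in terms of these numbers. Note that $K\|e_0\|\le K\|\omega\|\le\eta$.

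We write $S_x:=A_x^*A_x$, $S:=T^*T$, $\xi:=y^\delta-y$, $e_k^\delta:=x_k^\delta-x^\dagger$ and

$$E(\alpha):=\|(I+S/\alpha)^{1/2-m}e_0\|,\qquad H(\alpha):=E(\alpha)+\delta/\sqrt\alpha.$$

The function $E$ is positive and continuous, $E\le\|e_0\|\lesssim E(\alpha_0)$, and

$$E(\alpha)\le E(\beta)\le(\beta/\alpha)^{m-1/2}E(\alpha)\qquad\text{for }\alpha\le\beta. \tag{2.1}$$

In particular $H(\alpha_{k-1})\le r^mH(\alpha_k)$. Moreover, (1.11) implies

$$E(\alpha)\le\alpha^\nu\|\omega\|\qquad\text{if }0\le\nu\le m-1/2. \tag{2.2}$$

From (1.8), and from (1.9) with $\beta=\infty$, we have

$$0\le r_\alpha(\lambda)\le1,\qquad 0\le g_\alpha(\lambda)\le c_1/\alpha,\qquad \sqrt\lambda\,g_\alpha(\lambda)\le c_1/\sqrt\alpha. \tag{2.3}$$

Let $\theta:=(\tau-1)/(2c_1)$ and define $\alpha_*>0$ by

$$\sqrt{\alpha_*}\,E(\alpha_*)=\theta\delta. \tag{2.4}$$

We take $\delta$ so small that $\alpha_*\le\alpha_0/2$. By $(P_\gamma)$ there is a $(\gamma,M)$-resting index $k_*$ with $\alpha_*/M\le\alpha_{k_*}\le\alpha_*$. With $\Lambda:=\sqrt M/\theta$ we have

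$$\delta/\sqrt{\alpha_k}\le\Lambda E(\alpha_*)\le\Lambda\|e_0\|\qquad\text{for }0\le k\le k_*. \tag{2.5}$$

Set $c_3:=2+c_1\Lambda$ and $q:=6c_3\eta$, and assume $c_3q\le1$. The closed ball $\mathcal D$ with center $x^\dagger$ and radius $c_3\|e_0\|$ contains $x_0$ and lies in $B_\rho(x^\dagger)$. For $x,z\in\mathcal D$ we have $K_0\|x-z\|\le q/3$.

For such $x,z$ there is $\zeta(x,z)\in X$ with

$$F(x)-F(z)=A_z\big(x-z+\zeta(x,z)\big),\qquad\|\zeta(x,z)\|\le q\|x-z\|, \tag{2.6}$$

and, for the unfrozen method,

$$\|\zeta(x,z)\|\le K_0\|x-z\|^2. \tag{2.7}$$

Indeed, let $z'=x_0$ in the frozen case and $z'=z$ in the unfrozen case. The mean value theorem and (1.6) give, for all $w\in Y$,

$$|(F(x)-F(z)-A_z(x-z),w)|\le K_0\max_{x'\in[z,x]}\|x'-z'\|\;\|x-z\|\,\|A_z^*w\|.$$

The Riesz representation theorem on the closure of $\mathcal R(A_z^*)$ then yields $\zeta(x,z)$.

Put $\zeta_x:=-\zeta(x^\dagger,x)$, so that $F(x)-y^\delta-A_x(x-x_0)=A_x(e_0+\zeta_x)-\xi$. Then

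$$\Phi_\alpha(x)-x^\dagger=r_\alpha(S_x)e_0-(I-r_\alpha(S_x))\zeta_x+g_\alpha(S_x)A_x^*\xi, \tag{2.8}$$

and the linearized residual $\ell_\alpha(x):=F(x)+A_x(\Phi_\alpha(x)-x)-y^\delta$ satisfies

$$\ell_\alpha(x)=A_xr_\alpha(S_x)(e_0+\zeta_x)-r_\alpha(A_xA_x^*)\xi. \tag{2.9}$$

**Lemma 2.1.** *Let $\alpha\le\beta$ belong to $\{\alpha_0,\dots,\alpha_{k_*}\}$ and let $x,z\in\mathcal D$. Then $\Phi_\alpha(x)\in\mathcal D$ and*

$$\|\Phi_\alpha(x)-\Phi_\alpha(z)\|\le q\|x-z\|, \tag{2.10}$$

$$\|\ell_\alpha(x)\|\le\delta+c_1\sqrt\alpha\,\big(E(\alpha)+2q\|x-x^\dagger\|\big), \tag{2.11}$$

$$\|\Phi_\alpha(x)-\Phi_\beta(x)\|\le c_1(\beta/\alpha-1)\big(H(\beta)+2q\|x-x^\dagger\|\big). \tag{2.12}$$

*Proof.* By (2.8), (2.3) and (2.5),
$$\|\Phi_\alpha(x)-x^\dagger\|\le(1+c_3q+c_1\Lambda)\|e_0\|\le c_3\|e_0\|.$$

For the frozen method $\Phi_\alpha(x)-\Phi_\alpha(z)=-(I-r_\alpha(S))\zeta(x,z)$, which gives (2.10).

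For the unfrozen method let $u:=\Phi_\alpha(x)-x_0$ and $v:=\Phi_\alpha(z)-x_0$. The normal equations read $A_x^*\ell_\alpha(x)=-\alpha u$ and $A_z^*\ell_\alpha(z)=-\alpha v$. The first implies $A_z^*\ell_\alpha(x)=-\alpha R(z,x)^*u$. On the other hand,

$$\ell_\alpha(x)-\ell_\alpha(z)=A_z(u-v+h),\qquad h:=\zeta(x,z)+(R(x,z)-I)(\Phi_\alpha(x)-x).$$

Applying $A_z^*$ we obtain $(\alpha I+S_z)(u-v)=\alpha(I-R(z,x)^*)u-S_zh$. Hence, by (2.7),

$$\|u-v\|\le K_0\big(\|\Phi_\alpha(x)-x_0\|+\|x-z\|+\|\Phi_\alpha(x)-x\|\big)\|x-z\|\le q\|x-z\|.$$

Next we show that

$$\|(I+S_x/\alpha)^{1/2-m}(e_0+\zeta_x)\|\le E(\alpha)+2q\|x-x^\dagger\|. \tag{2.13}$$

This is clear in the frozen case, where $S_x=S$. In the unfrozen case $m=1$ and

$$\|(I+S_x/\alpha)^{-1/2}e_0\|^2=\min_{w\in Y}\big\{\|e_0-A_x^*w\|^2+\alpha\|w\|^2\big\}.$$

Insert the minimizer for $x=x^\dagger$, namely $w=(\alpha I+TT^*)^{-1}Te_0$. It satisfies $\|T^*w\|\le\|e_0\|$, so
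$$\|A_x^*w-T^*w\|\le K_0\|x-x^\dagger\|\|e_0\|\le q\|x-x^\dagger\|.$$
The triangle inequality in $X\times Y$ and the bound on $\zeta_x$ give (2.13).

By (1.8), $\sqrt\lambda\,r_\alpha(\lambda)\le c_1\sqrt\alpha(1+\lambda/\alpha)^{1/2-m}$. Thus (2.9) and (2.13) imply (2.11). Finally, (1.9) gives

$$0\le r_\beta(\lambda)-r_\alpha(\lambda)\le c_1\Big(\frac\beta\alpha-1\Big)\Big(1+\frac\lambda\beta\Big)^{-m},\qquad 0\le\sqrt\lambda\,(g_\alpha-g_\beta)(\lambda)\le\frac{c_1}{\sqrt\beta}\Big(\frac\beta\alpha-1\Big).$$

So (2.12) follows from (2.8) and from (2.13) with $\beta$ in place of $\alpha$. □

The iterates $x_0^\delta,\dots,x_{k_*+1}^\delta$ therefore exist and lie in $\mathcal D$. For $0\le k\le k_*$ we set $z_k:=\Phi_{\alpha_k}(x_k^\delta)-\Phi_{\alpha_k}(x^\dagger)$ and obtain

$$e_{k+1}^\delta=r_{\alpha_k}(S)e_0+g_{\alpha_k}(S)T^*\xi+z_k,\qquad\|z_k\|\le q\|e_k^\delta\|. \tag{2.14}$$

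**Lemma 2.2.** *If $2qr^mM\le1$, then*

$$\|e_k^\delta\|+\|e_{k+1}^\delta\|\lesssim H(\alpha_k)\qquad\text{for }0\le k\le k_*, \tag{2.15}$$

$$\|x_{k_*+1}^\delta-x_{k_*}^\delta\|\lesssim\alpha_{k_*}^\gamma H(\alpha_{k_*}). \tag{2.16}$$

*Proof.* By (2.14), $\|e_{k+1}^\delta\|\le c_1H(\alpha_k)+q\|e_k^\delta\|$. Since $\|e_0\|\lesssim H(\alpha_0)$, $H(\alpha_k)\le r^mH(\alpha_{k+1})$ and $qr^m\le1/2$, induction gives (2.15).

Let $d_k:=\|x_{k+1}^\delta-x_k^\delta\|$. Put $h_0:=1$ and $h_k:=\alpha_{k-1}/\alpha_k-1$ for $k\ge1$. By (2.15), (2.10) and (2.12),

$$d_0\le Ch_0H(\alpha_0),\qquad d_k\le qd_{k-1}+Ch_kH(\alpha_k)\quad(1\le k\le k_*).$$

Consequently

$$d_k\lesssim H(\alpha_k)\sum_{j=0}^k(qr^m)^jh_{k-j}.$$

Now take $k=k_*$. For $j<k$, (1.7) gives
$$h_{k-j}\le(\alpha_{k-j-1}-\alpha_k)/\alpha_k\le M^{j+1}\alpha_k^\gamma.$$
Since $\alpha_k\le\alpha_0/2$, it also gives $h_0\le(\alpha_0-\alpha_k)/\alpha_k\le M^k\alpha_k^\gamma$. The sum is therefore at most $2M\alpha_k^\gamma$. □

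**Lemma 2.3.** *If $\eta$ is sufficiently small, then $k_\delta$ exists and $k_\delta\le k_*+1$.*

*Proof.* Write $\alpha:=\alpha_{k_*}$, $x:=x_{k_*}^\delta$ and $x^+:=x_{k_*+1}^\delta$. By (2.4), $\sqrt\alpha E(\alpha)\le\theta\delta$, and hence $\sqrt\alpha H(\alpha)\lesssim\delta$. By (2.6),

$$F(x^+)-y^\delta=\ell_\alpha(x)+A_x\zeta(x^+,x),$$

where $\|A_x\|\le(1+q)\|T\|\le2$. From (2.11) and (2.15) we get $\|\ell_\alpha(x)\|\le(1+c_1\theta+C\eta)\delta$.

In the frozen case $\gamma=1/2$, and (2.6) and (2.16) give
$$\|\zeta(x^+,x)\|\lesssim\eta\sqrt\alpha H(\alpha)\lesssim\eta\delta.$$

In the unfrozen case, (2.5) and (2.2) give $H(\alpha)\lesssim E(\alpha_*)\lesssim\alpha^\nu\|\omega\|$. Since $2\gamma+\nu=1/2$, it follows from (2.7) and (2.16) that

$$\|\zeta(x^+,x)\|\lesssim K_0\alpha^{2\gamma}H(\alpha)^2\lesssim K_0\|\omega\|\sqrt\alpha H(\alpha)\lesssim\eta\delta.$$

In both cases $\|F(x^+)-y^\delta\|\le\big(\frac{\tau+1}2+C\eta\big)\delta\le\tau\delta$ for small $\eta$. □

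The iteration may stop much earlier, at an index that is not resting. It remains to show that this does no harm.

*Proof of Theorem 1.1.* Let $k:=k_\delta$, and let $Q$ be the spectral projection of $S$ for $[0,\alpha_*]$. By (1.5) and (2.6), $\|T(e_k^\delta+\zeta(x_k^\delta,x^\dagger))\|\le(\tau+1)\delta$. Hence

$$(1-q)\|e_k^\delta\|\le\|Qe_k^\delta\|+\frac{(\tau+1)\delta}{\sqrt{\alpha_*}}\le\|Qe_k^\delta\|+CE(\alpha_*). \tag{2.17}$$

We claim that $\|e_k^\delta\|\lesssim E(\alpha_*)$. Since $\|Qe_0\|\le2^mE(\alpha_*)$, this is true if $k=0$. If $k\ge1$, then (2.14) and (2.5) give

$$\|Qe_k^\delta\|\le CE(\alpha_*)+\|Qz_{k-1}\|. \tag{2.18}$$

Suppose first that (1.10) holds, as it does for the unfrozen method. Put $b_j:=\|r_{\alpha_j}(S)e_0\|$ and $\varepsilon:=c_1\Lambda E(\alpha_*)$. Then $\|e_0\|\le c_2b_0$, $b_j\le c_2b_{j+1}$, and by (2.14)

$$\big|\|e_{j+1}^\delta\|-b_j\big|\le q\|e_j^\delta\|+\varepsilon\qquad(0\le j\le k_*).$$

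If $4c_2q\le1$, induction yields $\|e_j^\delta\|\le2c_2b_j+2\varepsilon$. Inserting $b_j\le\|e_{j+1}^\delta\|+q\|e_j^\delta\|+\varepsilon$, we find $\|e_j^\delta\|\lesssim\|e_{j+1}^\delta\|+\varepsilon$. Thus $\|z_{k-1}\|\lesssim q(\|e_k^\delta\|+\varepsilon)$, and for small $\eta$ the claim follows from (2.17) and (2.18).

In the remaining case the method is frozen and $m\le3/2$. Then $z_{k-1}=-g_{\alpha_{k-1}}(S)S\zeta(x_{k-1}^\delta,x^\dagger)$. By (2.3) and (2.15),

$$\|Qz_{k-1}\|\lesssim\frac{\alpha_*}{\alpha_{k-1}}H(\alpha_{k-1})\lesssim E(\alpha_*).$$

The last step uses $\alpha_*/\alpha_{k-1}\le M$, (2.5), and the consequence $E(\alpha)\le\max\{1,\alpha/\alpha_*\}E(\alpha_*)$ of (2.1). The claim follows again.

Finally, $H(\alpha)\ge E(\alpha_*)$ for $\alpha\ge\alpha_*$, while $H(\alpha)\ge\delta/\sqrt{\alpha_*}=E(\alpha_*)/\theta$ for $\alpha\le\alpha_*$. So $E(\alpha_*)\lesssim\inf_{\alpha>0}H(\alpha)$, which proves (1.13). □

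**Example 2.1.** Write $t=1/\alpha$.

(a) For *iterated Tikhonov regularization* of order $m$, $r_\alpha(\lambda)=(1+t\lambda)^{-m}$ and $\partial_tg_\alpha=m(1+t\lambda)^{-m-1}$. Assumption 1.1 holds with $c_1=m+1$, and (1.10) holds with $c_2=\max\{r,1+1/\alpha_0\}^m$.

(b) For *asymptotic regularization*, $r_\alpha(\lambda)=\partial_tg_\alpha=e^{-t\lambda}$. For *Landweber iteration*, $t$ is restricted to the positive integers and $g_\alpha(\lambda)=\sum_{i=0}^{t-1}(1-\lambda)^i$. In both cases the quotient in (1.9) lies between $e^{-2\lambda/\alpha}$ and $e^{-\lambda/\beta}$, and Assumption 1.1 holds for every $m$. One may take $m=3/2$ with any sequence. If $1/\alpha_k-1/\alpha_{k-1}$ is bounded, then (1.10) holds and any $m$ is allowed.

## 3. Proof of the converse result

Throughout this section the hypotheses of Theorem 1.2 are in force. We first put the failure of $(P_\gamma)$ into a usable form.

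**Lemma 3.1.** *For every $M\ge2r$ and $\bar a>0$ there is $a\in(0,\bar a]$ with the following property. Whenever $a/M\le\alpha_k\le a$, there is $1\le j\le k$ such that*

$$\alpha_{k-j}\le2r\alpha_k\qquad\text{and}\qquad\frac1{\alpha_k}-\frac1{\alpha_{k-j}}\ge\frac{M^j}{2r}\alpha_k^{\gamma-1}. \tag{3.1}$$

*Proof.* Fix $k_0$ with $\alpha_{k_0}\le\bar a$. Take $M'\ge M$ so large that $k_0$ is $(\gamma,M')$-resting and $\alpha_0/M'\le\alpha_{k_0}$. Since $(P_\gamma)$ fails, there is $a\le\alpha_0$ such that no index $k$ with $a/M'\le\alpha_k\le a$ is $(\gamma,M')$-resting. Necessarily $a<\alpha_{k_0}\le\bar a$.

If $a/M\le\alpha_k\le a$, then $k$ is not $(\gamma,M)$-resting. Let $j\ge1$ be the smallest integer violating (1.7). Then

$$\alpha_{k-j+1}-\alpha_k\le M^{j-1}\alpha_k^{1+\gamma}<\alpha_{k-j}/M.$$

Thus $\alpha_{k-j}\le r\alpha_{k-j+1}\le r\alpha_k+\alpha_{k-j}/2$, which is the first inequality. The second follows on dividing $\alpha_{k-j}-\alpha_k>M^j\alpha_k^{1+\gamma}$ by $\alpha_k\alpha_{k-j}$. □

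The counterexample is a direct sum of maps on $\mathbb R^3$ of the form

$$G(s,v,w)=\big(\mu(s-sv),\ \sigma(v-sv),\ \kappa w\big)\qquad\text{(frozen method)}, \tag{3.2}$$

$$G(s,v,w)=\big(\mu(s+v^2/2),\ \sigma v,\ \kappa w\big)\qquad\text{(unfrozen method)}, \tag{3.3}$$

with $x_0=0$ and $0<\kappa,\sigma\le\mu$. The motion of $v$ will keep the first component of the residual large until the noise has spoiled $w$.

For (3.2) we have $G'(x)=G'(0)(I-N_x)$, where the first two rows of $N_x$ equal $(v,s,0)$ and the third vanishes. So (1.6) holds for $z=0$ with $K_0=\sqrt2$. For (3.3), condition (1.6) holds for all $x,z$ with $K_0=1$. Indeed, the only nonzero entry of $R(x,z)-I$ is in position $(1,2)$, and it equals the second coordinate of $x-z$.

**Lemma 3.2.** *Let $0<\mu\le1/8$ and $n\ge1$. There are $\sigma,\kappa,\delta\in(0,\mu]$ and $x^\dagger\in\mathbb R^3$ such that the problem $G(x)=y:=G(x^\dagger)$ has the following properties. The matrix $T$ is invertible with $\|T\|\le2\mu$, condition (1.11) holds with $\|\omega\|\le3\mu$, and the iterates for the data $y^\delta=y+(0,0,\delta)$ satisfy (1.14) with $F=G$ and $\delta_n=\delta$.*

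*Proof.* **Step 1: the parameters.** Let $L:=2c_1(8n^2c_1e^{c_1r}/\mu)^2$. A number $M\ge\max\{L,2r\}$ will be chosen below, independently of $a$. Take $a\le\min\{\alpha_0,\mu^2\}$ from Lemma 3.1 and set

$$\sigma^2=\frac a{2c_1},\qquad\kappa^2=\frac aL,\qquad b=\mu^{1+2\nu},\qquad\varepsilon=\mu\sigma^{2\nu},\qquad\delta=\frac{\sigma\varepsilon}{8n},\qquad y=(\mu b,\sigma\varepsilon,0).$$

Then $\varepsilon\le b\le\mu\le1/8$. The solution $x^\dagger$, given in Steps 3 and 4, has third coordinate zero. We write $x_k^\delta=(s_k,v_k,w_k)$ and $\Theta_k:=\mu^2g_{\alpha_k}(\mu^2)$. By Assumption 1.1, $g_{\alpha_k}(\lambda)$ is nondecreasing in $k$, and $0<\Theta_0\le\Theta_k\le1$.

For both methods $w_{k+1}=\kappa g_{\alpha_k}(\kappa^2)\delta$. The first index $i$ with $\alpha_i<\kappa^2$ satisfies $\alpha_i\ge\kappa^2/r$. Hence (1.9) with $\beta=\infty$ gives $g_{\alpha_i}(\kappa^2)\ge c_1^{-1}e^{-c_1r}\kappa^{-2}$. Since $\delta^{1/(1+2\nu)}\ge\mu\sigma/(8n)=nc_1e^{c_1r}\kappa$, we obtain

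$$w_{k+1}\ge n\delta^{2\nu/(1+2\nu)}\qquad\text{whenever }\alpha_k<a/L.$$

The residual at $x_0$ is at least $\sigma\varepsilon>n\delta$. To prove (1.14) it therefore suffices to show that

$$\|G(x_{k+1}^\delta)-y^\delta\|\ge\sigma\varepsilon/4=2n\delta\qquad\text{whenever }\alpha_k\ge a/L. \tag{3.4}$$

**Step 2: a recursion.** For each method we shall find numbers $\Delta_i\ge0$, $i\ge0$, such that

$$\Delta_i\ge c\Delta_{i-1}+c\,\varepsilon a\Big(\frac1{\alpha_i}-\frac1{\alpha_{i-1}}\Big)\qquad\text{if }i\ge1\text{ and }a/L\le\alpha_i\le2ra. \tag{3.5}$$

Here $c\in(0,1)$ is independent of $M$ and $a$. Suppose $M\ge1/c$ and $a/L\le\alpha_k\le a$, and take $j$ from Lemma 3.1. Using (3.5) for $i=k-j+1,\dots,k$, and then (3.1), we get

$$\Delta_k\ge c^j\varepsilon a\Big(\frac1{\alpha_k}-\frac1{\alpha_{k-j}}\Big)\ge\frac{(cM)^j}{2r}\varepsilon a^\gamma\ge W\varepsilon\sigma^{2\gamma},\qquad W:=\frac{cM}{2r}. \tag{3.6}$$

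The choice of $M$ makes $W$ as large as we please.

**Step 3: the frozen method.** Here $T=\operatorname{diag}(\mu,\sigma,\kappa)$. Let $f(u):=(b+u)(\varepsilon+u)$. Since $f(0)>0$ and $f(\varepsilon)\le\varepsilon$, the function $f$ has a fixed point $u^\dagger\in[0,\varepsilon]$. Then $x^\dagger=(b+u^\dagger,\varepsilon+u^\dagger,0)$ solves $G(x)=y$, and

$$\|\omega\|^2\le(2b\mu^{-2\nu})^2+(2\varepsilon\sigma^{-2\nu})^2=8\mu^2.$$

With $u_k:=s_kv_k$ and $P_k:=\sigma^2g_{\alpha_k}(\sigma^2)\in(0,1]$, the iteration reads

$$s_{k+1}=\Theta_k(b+u_k),\qquad v_{k+1}=P_k(\varepsilon+u_k),\qquad u_{k+1}=\Theta_kP_kf(u_k).$$

As $u_0=0$, induction shows that $\Delta_k:=u_{k+1}-u_k\ge0$. The first two components of $y^\delta-G(x_{k+1}^\delta)$ are

$$\mu\big[(1-\Theta_k)(b+u_k)+\Delta_k\big]\qquad\text{and}\qquad\sigma\big[(1-P_k)(\varepsilon+u_k)+\Delta_k\big]. \tag{3.7}$$

If $\alpha_k\ge a$, then $P_k\le c_1\sigma^2/a=1/2$, and the second component is at least $\sigma\varepsilon/2$.

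Since $f\ge b\varepsilon$ and $f'\ge b$ on $[0,\infty)$, we have

$$\Delta_i\ge\Theta_0b\,\big[P_i\Delta_{i-1}+\varepsilon(P_i-P_{i-1})\big]\qquad(i\ge1).$$

For $a/L\le\alpha_i\le2ra$, the lower bound in (1.9) gives

$$P_i\ge\frac{e^{-L/2}}{4rc_1^2},\qquad P_i-P_{i-1}\ge\frac{e^{-L/2}}{2c_1^2}\,a\Big(\frac1{\alpha_i}-\frac1{\alpha_{i-1}}\Big).$$

So (3.5) holds with $c=\Theta_0be^{-L/2}/(4rc_1^2)$. For $a/L\le\alpha_k\le a$, estimate (3.6) with $\gamma=1/2$ shows that the first component in (3.7) is at least $\mu W\sigma\varepsilon$. This proves (3.4) for large $M$.

**Step 4: the unfrozen method.** Now $x^\dagger=(s^\dagger,\varepsilon,0)$ with $s^\dagger=b-\varepsilon^2/2\in[0,b]$. The rows of $T$ are $(\mu,\mu\varepsilon,0)$, $(0,\sigma,0)$ and $(0,0,\kappa)$. Thus

$$x^\dagger=s^\dagger\,T^*(1/\mu,0,0)+\varepsilon(1-s^\dagger)\,T^*(0,1/\sigma,0).$$

For $0\le\nu\le1/2$, the interpolation inequality gives $\|(T^*T)^{-\nu}T^*h\|\le\|T^*h\|^{1-2\nu}\|h\|^{2\nu}$. Hence $\|\omega\|\le\sqrt2\,b\mu^{-2\nu}+\varepsilon\sigma^{-2\nu}\le3\mu$.

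The pair $(s_{k+1},v_{k+1})$ minimizes

$$\mu^2(s+v_kv-v_k^2/2-b)^2+\sigma^2(v-\varepsilon)^2+\alpha_k(s^2+v^2).$$

With $p_k:=\sigma^2/\alpha_k$ this gives $s_{k+1}=\Theta_k(b+v_k^2/2-v_kv_{k+1})$ and $v_{k+1}=\phi(p_k,\Theta_k,v_k)$, where

$$\phi(p,\Theta,v):=\frac{p\varepsilon+\Theta v(b+v^2/2)}{d},\qquad d:=1+p+\Theta v^2.$$

Let $p\ge0$, $0\le\Theta\le1$ and $0\le v\le\varepsilon$. Then

$$d\,(\varepsilon-\phi)\ge\varepsilon(1-b-\varepsilon^2/2)\ge\varepsilon/2. \tag{3.8}$$

In particular $0\le\phi\le\varepsilon$, and

$$\partial_p\phi=\frac{\varepsilon-\phi}d\ge\frac{\varepsilon}{2d^2},\qquad\partial_\Theta\phi=\frac{v(b+v^2/2-v\phi)}d\ge0,\qquad\partial_v\phi=\frac{\Theta(b+3v^2/2-2v\phi)}d\ge\frac{\Theta b}{2d}.$$

Since $v_0=0$, it follows that $v_k\in[0,\varepsilon]$ and $\Delta_k:=v_{k+1}-v_k\ge0$ for all $k$. Recall that $c_1=2$, so $\sigma^2=a/4$. If $\alpha_i\ge a/L$, then $d\le L+2$ for all $p\le p_i$. The bounds on the derivatives therefore give (3.5) with $c=\Theta_0b/(8(L+2)^2)$.

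If $\alpha_k\ge a$, then $d\le2$ at $(p_k,\Theta_k,v_k)$. By (3.8), the second component of the residual has modulus $\sigma(\varepsilon-v_{k+1})\ge\sigma\varepsilon/4$.

If $a/L\le\alpha_k\le a$, the first component of $G(x_{k+1}^\delta)-y^\delta$ is

$$\mu\Big[\tfrac12\Delta_k^2-(1-\Theta_k)\big(b+v_k^2/2-v_kv_{k+1}\big)\Big]\ge\frac\mu2\Delta_k^2-\frac{\alpha_kb}{\mu}\ge\frac\mu2\Delta_k^2-a.$$

By (3.6) and $4\gamma=1-2\nu$ we have $\Delta_k^2\ge W^2\varepsilon^2\sigma^{1-2\nu}=W^2\mu\sigma\varepsilon$. Also $a=4\sigma^2\le4\sigma\varepsilon/\mu$, because $\nu\le1/2$. The component is thus at least $(\mu^2W^2/2-4/\mu)\sigma\varepsilon$, and (3.4) follows for large $M$. □

*Proof of Theorem 1.2.* Let $\mu_n:=2^{-n}\min\{\eta/6,1/8\}$. For each $n\ge1$ apply Lemma 3.2 with $\mu=\mu_n$, obtaining $G_n$, $x_n^\dagger$ and $\delta_n\le\mu_n$. On $\ell^2=\bigoplus_{n\ge1}\mathbb R^3$ define

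$$F:=\bigoplus_nG_n,\qquad x_0:=0,\qquad x^\dagger:=(x_n^\dagger)_n.$$

Then $F$ is a continuous polynomial of degree two. It satisfies Assumption 1.3 with $\rho=\infty$, $K_0=\sqrt2$ and block diagonal $R(x,z)$. The blocks of $T$ are invertible and have norms at most $2\mu_n$, so $T$ is injective and compact. Moreover $K\|\omega\|\le3\sqrt2\sum_n\mu_n\le\eta$.

Obtain $y^{\delta_n}$ by adding $\delta_n$ to the third coordinate of the $n$th block of $F(x^\dagger)$. The iteration (1.3) acts on each block separately. The norms of the full residual and error are at least those of their $n$th blocks, so (1.14) follows from Lemma 3.2. □

*Proof of Corollary 1.1.* Suppose $(P_\gamma)$ holds. For $\nu>0$, (1.13) and (2.2) give

$$\|x_{k_\delta}^\delta-x^\dagger\|\le2C\|\omega\|^{1/(1+2\nu)}\delta^{2\nu/(1+2\nu)}.$$

For $\nu=0$ and $e_0\in\mathcal N(T)^\perp$, dominated convergence gives $E(\alpha)\to0$ as $\alpha\to0$, and we take $\alpha=\delta$ in (1.13).

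Suppose $(P_\gamma)$ fails. For any $\eta>0$ take the problem of Theorem 1.2. For each $n\ge\tau$, either $k_{\delta_n}$ does not exist or the error is at least $n\delta_n^{2\nu/(1+2\nu)}$. So the sequence is not $\nu$-admissible. □

**Remark 3.1.** The gap between the two methods is not caused by the two versions of Assumption 1.3. For (3.2) and $\|z\|\le1/3$ one may take $R(x,z)=I-(I-N_z)^{-1}N_{x-z}$. Thus the frozen counterexample also satisfies (1.6) for all pairs of points in the ball of radius $1/3$ about $x_0$, with $K_0=2\sqrt2$.

## 4. Particular parameter sequences

**Lemma 4.1.** *Let $0\le\gamma\le1/2$ and $t_k:=(\alpha_{k-1}-\alpha_k)\alpha_k^{-1-\gamma}$ for $k\ge1$.*

(a) *If $\{t_k\}$ is bounded, then $(P_\gamma)$ holds. If $t_k\to\infty$, then $(P_\gamma)$ fails.*

(b) *The staircase sequence has property $(P_\gamma)$.*

(c) *If $\gamma>0$ and $(P_\gamma)$ holds, then $k\ge c\ln^2\alpha_k$ for some $c>0$ and all large $k$.*

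*Proof.* (a) If $t_k\le t$ for all $k$, with $t\ge1$, then

$$\alpha_{k-j}-\alpha_k\le jt(r^j\alpha_k)^{1+\gamma}\le(2tr^2)^j\alpha_k^{1+\gamma}.$$

So every index is $(\gamma,2tr^2)$-resting. By (1.4), each interval $[a/r,a]$ with $a\le\alpha_0$ contains a term of the sequence. If $t_k\to\infty$, then (1.7) with $j=1$ shows that, for each $M$, only finitely many indices are resting.

(b) Let $M:=4/\min\{1,\alpha_0\}$, and let $k$ be the last index with $\alpha_k=\alpha_02^{-i}$. For $j\le i$ the left side of (1.7) vanishes. For $i<j\le k$ it is at most $2^j\alpha_k$, while $\alpha_k^\gamma\ge\min\{1,\alpha_0\}2^{-j}$. Hence $k$ is $(\gamma,M)$-resting. Every interval $[a/M,a]$ with $a\le\alpha_0$ contains one of the values $\alpha_02^{-i}$.

(c) We may assume $M\ge2$. Let $a_i:=\alpha_0M^{-3i}$ and choose resting indices $k_i$ with $a_i/M\le\alpha_{k_i}\le a_i$. Then $\alpha_{k_{i-1}}\ge2\alpha_{k_i}$. Taking $j=k_i-k_{i-1}$ in (1.7) gives $1\le M^ja_i^\gamma$, that is,

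$$k_i-k_{i-1}\ge3\gamma i-\gamma\log_M\alpha_0.$$

Hence $k_i\ge\gamma i^2$ for large $i$. Since $\alpha_k<a_i/M$ implies $k>k_i$, the assertion follows. □

*Proof of Corollary 1.2.* For the power sequence $t_k$ is of exact order $k^{p\gamma-1}$, and for the geometric sequence $t_k=(r-1)\alpha_k^{-\gamma}$. So (i) and (ii) follow from Lemma 4.1(a) and Corollary 1.1.

The staircase sequence is admissible by Lemma 4.1(b). By (2.5), $\alpha_{k_*}\ge\delta^2/(\Lambda\|e_0\|)^2$, and the staircase has only $O(\ln^2\delta)$ terms of at least this size. Lemma 2.3 now gives (iii).

For (iv) take $F=T=\operatorname{diag}(2^{-i})_{i\ge1}$ on $\ell^2$, $\omega=(2^{-i})_{i\ge1}$ and $y^\delta=y$. The residual of $x_{k+1}^\delta$ is $Tr_{\alpha_k}(T^2)T^{2\nu}\omega$. Let $i\ge1$ be the smallest integer with $c_14^{-i}\le\alpha_k/2$. By (2.3), the $i$th coordinate of the residual is at least $\frac124^{-i(1+\nu)}\ge c\,\alpha_k^{1+\nu}$. For small $\delta$ we therefore have $k_\delta\ge1$ and $c\,\alpha_{k_\delta-1}^{1+\nu}\le\tau\delta$. Since $\gamma>0$, Corollary 1.1 and Lemma 4.1(c) complete the proof. □

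**Remark 4.1.** The sequence $\alpha_02^{-\sqrt{2k}}$ stays within a factor $4$ of the staircase sequence. By Lemma 4.1(a) it nevertheless fails $(P_\gamma)$ for every $\gamma>0$. Admissibility therefore cannot be read off from the order of magnitude of $\alpha_k$.

## 5. An explicit example

Theorem 1.2 produces failure along a sequence of noise levels. For the frozen method with geometric parameters, failure can occur at every small noise level, even when $e_0$ satisfies (1.11) for all $\nu$.

**Example 5.1.** Let $X=Y=\mathbb R\times\ell^2$, $\Sigma=\operatorname{diag}(2^{-i/2})_{i\ge1}$ and $h=(1/(2i))_{i\ge1}$, so that $\|h\|<1$. For any $b>0$ let

$$F(s,v)=\Big(\tfrac12s\big(1-(v,h)\big),\ \Sigma v\Big),\qquad x_0=0,\qquad x^\dagger=(b,0),\qquad y^\delta=(b/2,\delta h).$$

Assumption 1.3 holds for the frozen method with $K_0=1$ and $\rho=\infty$, and $e_0$ is an eigenvector of $T^*T$. Take $g_\alpha(\lambda)=(\alpha+\lambda)^{-1}$ and $\alpha_k=2^{-k}$. With $u_k:=s_k\,(v_k,h)$ and $\Theta_k:=(1+4\alpha_k)^{-1}\ge1/5$, the iterates are

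$$s_{k+1}=\Theta_k(b+u_k),\qquad v_{k+1}=\delta(\alpha_kI+\Sigma^2)^{-1}\Sigma h.$$

The numbers $s_k$, $u_k$ and all coordinates of $v_k$ are nonnegative and nondecreasing in $k$. As in (3.7),

$$\|F(x_{k+1}^\delta)-y^\delta\|\ge\tfrac12\big[(1-\Theta_k)b+u_{k+1}-u_k\big]. \tag{5.1}$$

For $k\ge1$ the $k$th coordinate of $v_{k+1}-v_k$ equals $\delta2^{k/2}/(12k)$. Hence

$$u_{k+1}-u_k\ge s_{k+1}\,(v_{k+1}-v_k,h)\ge\frac{b\,2^{k/2}}{120k^2}\,\delta.$$

The right side of (5.1) thus exceeds $\tau\delta$ for all $k\ge k_0$, where $k_0$ depends only on $b$ and $\tau$. The finitely many earlier residuals, including the one at $x_0$, have a positive lower bound independent of $\delta$. Consequently, for every $b>0$, every $\tau>1$ and all sufficiently small $\delta$, the discrepancy principle never stops the iteration.
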